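\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\KK}{\mathcal{K}_{\beta}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{Optimal Laplace inversion from a curve with application to variance-mean mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately a locally H\"older density can be recovered from noisy values of its Laplace transform on an unbounded curve. The answer is given by the harmonic measure of the curve. In a normal variance-mean mixture, the minimax root mean square error for the mixing density at a point $x$ is $(1+o(1))\KK L(\pi x/\ln n)^{\beta}$, where $\KK$ is the Favard constant for integer $\beta$. This holds for every smoothness $\beta>0$ and every drift, without moment assumptions. We also find the exact asymptotic risk for mixtures generated by a large class of L\'evy processes. For stable mixtures of index $\alpha<1$, a nonzero drift improves the rate to $(\ln n)^{-\beta/\alpha}$.
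\\[0.2cm]\emph{Keywords:} Laplace transform, harmonic measure, variance-mean mixtures, L\'evy processes, exact minimax constants.
\end{abstract}

\section{Introduction}

For an integrable function $p$ on $\R_+$, write
\[
\Lap[p](z)=\int_0^\infty e^{-zs}p(s)\,ds,\qquad \Re z\ge0 .
\]
The Post-Widder formula \cite{Wid} recovers $p$ from the restriction of $\Lap[p]$ to the positive axis. Belomestny, Mai and Schoenmakers \cite{BMS} extended it to curves $y+\ii c(y)$, with rates of convergence when $c(y)=O(\sqrt y)$. Such a curve arises when the mixing density $p$ of a normal variance-mean mixture is estimated from $n$ observations. Their main theorem \cite[Theorem 3.2]{BMS} assumes that the observations satisfy
\begin{equation}\label{mom}
\E|X_1|^{2k}\le A^kk^{bk},\qquad k=1,2,\dots
\end{equation}
It bounds the root mean square error (RMSE) by $O(\ln^{-\rho}n)$ if $b=1$, and by $O((\ln\ln n/\ln n)^\rho)$ if $b>1$. Their bias bounds give $\rho=1/2$ for locally Lipschitz $p$, and $\rho=1$ for locally Lipschitz $p'$.

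Mellin transform methods give better rates. Belomestny and Schoenmakers \cite{BS} obtained the order $\ln^{-\beta}n$ under a polynomial decay condition on the Mellin transform of $p$, and powers of $n$ under exponential decay. They allow mixtures generated by integrable L\'evy processes whose characteristic exponent stays in a sector, and they prove lower bounds for Brownian motion. Belomestny and Panov \cite{BP} treated normal mixtures with unknown drift. Belomestny and Goldenshluger \cite{BG} studied local H\"older classes for scale mixtures, which covers zero drift. All these results concern the order of the risk.

Here we find the risk up to a factor $1+o(1)$. If $p$ is $\beta$-H\"older with constant $L$ near $x$, the minimax RMSE in the normal model is asymptotic to
\[
\KK L\Bigl(\frac{\pi x}{\ln n}\Bigr)^{\beta}.
\]
In the two cases of \cite{BMS} just mentioned, this equals $\pi^2Lx/(2\ln n)$ and $\pi^4Lx^2/(8\ln^2n)$. Condition \eqref{mom} is not needed, and imposing it with $b>1$ and large $A$ does not change the constant. The result is a case of a theorem for L\'evy processes which needs neither moments nor a sector condition. That theorem rests on an optimal inversion formula for curves that may approach the imaginary direction.

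Several of our tools are borrowed. The duality between linear estimators and two-point bounds is in the spirit of Donoho and Liu \cite{DL} and of Polyanskiy and Wu \cite{PW}, who combine it with complex analysis. Butucea and Tsybakov \cite{BT} obtained exact constants from a dominating bias in additive deconvolution. Harmonic measure is a classical tool for analytic continuation from a curve; see \cite{GH} for sharp results on that problem. Almost analytic extensions and their correction by H\"ormander's $\bar\partial$-theorem are also standard devices.

Section \ref{sec:inv} presents the inversion formula and its optimality. Section \ref{sec:stat} contains the statistical results and examples. The proofs are in Section \ref{sec:proofs}.

\section{Laplace inversion from a curve}\label{sec:inv}

We write $z=y+\ii v$, $\HH=\{\Re z>0\}$ and $\hat g(v)=\int e^{-\ii vt}g(t)\,dt$. Let $\ell=\{\psi(u):u\ge0\}$, where $\psi:[0,\infty)\to\overline\HH$ is continuous and $|\psi(u)|\to\infty$. We assume that, for some $a\in(0,1)$,
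\begin{equation}\label{curve}
\Re z\ge|z|^a\quad\text{for all }z\in\ell\text{ with $|z|$ large}.
\end{equation}
Let $\ell^*$ be the union of $\ell$ and its complex conjugate.

Fix $\beta,L,x>0$ and a compact interval $I\subset(0,\infty)$ with $x$ in its interior. Put $r=\lceil\beta\rceil-1$ and
\[
[g]_{\beta,I}=\sup_{s,t\in I,\ s\ne t}\frac{|g^{(r)}(s)-g^{(r)}(t)|}{|s-t|^{\beta-r}},\qquad [g]_\beta=[g]_{\beta,\R}.
\]
The class $\Sigma$ consists of all probability densities $p$ on $\R_+$ with $[p]_{\beta,I}\le L$. Nothing is assumed outside $I$.

\subsection{The inversion formula and its kernel}

The smoothness enters our results through the constant
\begin{equation}\label{favard}
\KK=\sup\{\varphi(0):\ \varphi\text{ real and bounded},\ [\varphi]_\beta\le1,\ \hat\varphi=0\text{ on }(-1,1)\}.
\end{equation}
For integer $\beta$, the sharp Bohr-Favard inequality \cite{H54} states that
\[
\KK=\frac4\pi\sum_{j\ge0}\frac{(-1)^{j(\beta+1)}}{(2j+1)^{\beta+1}};\qquad\text{thus }\mathcal K_1=\frac\pi2,\quad\mathcal K_2=\frac{\pi^2}8 .
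\]
By a \emph{kernel} we mean a real Schwartz function $K$ with $\supp\hat K\subset(-1,1)$ and $\int KP=P(0)$ for all polynomials $P$ of degree at most $r$. Set
\[
\mathcal B(K)=\sup_{[g]_\beta\le1}\Bigl|\int Kg-g(0)\Bigr|<\infty .
\]

\begin{lem}\label{dual}
We have $\KK=\inf_K\mathcal B(K)$. The supremum in \eqref{favard} is unchanged if we require $\hat\varphi\in C_c^\infty(\{|v|>1\})$.
\end{lem}

The curve enters through its harmonic measure. For $z\in\HH$, let $\omega(z)$ be the probability that planar Brownian motion started at $z$ meets $\ell^*$ before the imaginary axis. Define
\[
\kappa(v)=\lim_{y\downarrow0}\omega(y+\ii v)/y .
\]

\begin{lem}\label{kappa}
\begin{itemize}
\item[(i)] On some half-line $[v_0,\infty)$, the function $\kappa$ exists, is continuous and satisfies $c/v\le\kappa(v)\le Cv^{-a}$ with constants $c,C>0$.
\item[(ii)] If $|\arg z|\to\theta\in[0,\pi/2)$ as $z\to\infty$ on $\ell$, then $\kappa(v)\sim1/((\pi/2-\theta)v)$.
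\item[(iii)] If $\Re z\sim\lambda|\Im z|^\alpha$ as $z\to\infty$ on $\ell$, with $\lambda>0$ and $0<\alpha<1$, then $\kappa(v)\sim1/(\lambda v^\alpha)$.
\end{itemize}
\end{lem}

For large $\tau$ we define the cut-off frequency
\[
T=T(\tau)=\min\{v\ge v_0:\ \kappa(v)\le1/\tau\}.
\]
By part (i),
\begin{equation}\label{Tsize}
\kappa(T)=1/\tau,\qquad c\tau\le T\le C\tau^{1/a}.
\end{equation}
We call $\ell$ \emph{regular} if $\kappa$ is regularly varying at infinity, as it is in (ii) and (iii). The index is then negative. Hence $T(\cdot)$ is regularly varying too \cite[Theorem 1.5.12]{BGT}.

\begin{defi}[Inversion formula]\label{def}
Fix a kernel $K$ and a number $x'>x$, and put $k_T(s)=TK(T(x-s))$. Choose finitely many nodes $z_j=\psi(u_j)$ and complex weights $w_j$ with
\begin{equation}\label{weights}
\sum_j|w_j|\le e^{x'\tau},\qquad
\sup_{s\ge0}\Bigl|\Re\sum_jw_je^{-z_js}-k_T(s)\Bigr|\le T^{-\beta-1}.
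\end{equation}
Set $p_\tau(x)=\Re\sum_jw_j\Lap[p](z_j)$.
\end{defi}

The constraints \eqref{weights} are convex in the weights and do not involve $p$.

\begin{prop}\label{upper}
For all large $\tau$, nodes and weights satisfying \eqref{weights} exist. For any such choice,
\[
\sup_{p\in\Sigma}|p_\tau(x)-p(x)|\le(\mathcal B(K)+o(1))LT^{-\beta},\qquad\tau\to\infty .
\]
\end{prop}

\subsection{Convergence analysis}

The next proposition constructs perturbations that are almost invisible on the curve. For the statistical application we need this on the larger sets
\[
U_d=\bigcup_{\zeta\in\ell^*}\{z:\ |z-\zeta|\le d+\delta\Re\zeta\}\subset\{\Re z\ge-d\},\qquad d\ge1,\quad 0<\delta<\tfrac14 .
\]
Note that $[\cos]_\beta\le2^{r+1-\beta}<2$.

\begin{prop}\label{lower}
Let $0<x'<x$. Suppose that $0<\gamma<1/[\cos]_\beta$, or that $\ell$ is regular and $0<\gamma<\KK$. There is $\delta\in(0,1/4)$ with the following property. For any $d,M\ge1$ and all large $\tau$, there is a real function $f$ on $\R_+$ such that
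\begin{gather*}
\int_0^\infty f=0,\qquad[f]_{\beta,I}\le1,\qquad f(x)\ge\gamma T^{-\beta},\qquad|f(s)|\le CT^{-\beta}e^{-(d+1)s},\\
|\Lap[f](z)|\le e^{-x'\tau}(1+|z|)^{-M}\qquad(z\in U_d).
\end{gather*}
The constant $C$ does not depend on $\tau$.
\end{prop}

The smallest error attainable from data of accuracy $\epsilon$ is
\[
\mathcal E(\epsilon)=\inf_\Psi\ \sup\bigl\{|\Psi(G)-p(x)|:\ p\in\Sigma,\ \sup\nolimits_\ell|G-\Lap[p]|\le\epsilon\bigr\},
\]
where $\Psi$ runs over all real functionals of $G:\ell\to\mathbb C$.

\begin{thm}\label{det}
Let $\tau_\epsilon=\ln(1/\epsilon)/x$. For every $\eta\in(0,1)$ and all small $\epsilon$,
\[
\tfrac12L\,T((1+\eta)\tau_\epsilon)^{-\beta}\le\mathcal E(\epsilon)\le(1+\eta)\KK L\,T((1-\eta)\tau_\epsilon)^{-\beta}.
\]
If $\ell$ is regular, then $\mathcal E(\epsilon)\sim\KK L\,T(\tau_\epsilon)^{-\beta}$ as $\epsilon\to0$.
\end{thm}

For example, every curve $y+\ii c(y)$ with $c(y)=o(y)$ falls under Lemma \ref{kappa}(ii) with $\theta=0$. For all these curves, $\mathcal E(\epsilon)\sim\KK L\bigl(\pi x/(2\ln(1/\epsilon))\bigr)^\beta$.

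\section{Application to variance-mean mixtures}\label{sec:stat}

\subsection{Mixture models}

Let $Z$ be a real L\'evy process of known law, with $\E e^{\ii uZ_s}=e^{-s\psi(u)}$. Let $\xi$ have density $p$ and be independent of $Z$. We observe independent copies $X_1,\dots,X_n$ of $Z_\xi$. Brownian motion with drift, for which $\psi(u)=\sigma^2u^2/2-\ii\mu u$ with $\sigma>0$, gives the normal variance-mean mixture. We assume that, for some $a_0>0$,
\begin{equation}\label{levy}
\Re\psi(u)\ge|u|^{a_0}\quad\text{for all large }|u| .
\end{equation}
Since $|\psi(u)|\le C(1+u^2)$, the curve traced by $\psi$ satisfies \eqref{curve}, and $\ell^*=\psi(\R)$. For $\Sigma'\subset\Sigma$, the minimax RMSE is
\[
\mathcal R_n(\Sigma')=\inf_{\hat p}\sup_{p\in\Sigma'}\bigl(\E_p|\hat p-p(x)|^2\bigr)^{1/2},
\]
the infimum being over all estimators.

\subsection{Estimating the mixing density}

The empirical characteristic function $\Phi_n(u)=n^{-1}\sum_ke^{\ii uX_k}$ has mean $\Lap[p](\psi(u))$. Put
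\[
\tau_n=\frac{\ln n}{2x}.
\]
Given $\eta\in(0,1)$, apply Definition \ref{def} with $\tau=(1-\eta)\tau_n$ and $x'=(1+\eta)x$, and let
\begin{equation}\label{est}
\hat p_n=\Re\sum_jw_j\Phi_n(u_j).
\end{equation}

The normal model also admits an estimator in closed form. It combines Mellin inversion, as in \cite{BS}, with the fact, used in \cite{BP}, that the mixture density is an exponential times an even function. Rescale the data so that $\sigma=1$. Let $\vartheta\in C_c^\infty((0,(1+\eta)x))$ be real and equal to $1$ near $x$. With $V=(1-\eta)\ln n/\pi$ and $T=(1-\eta)V/x$, define
\begin{gather}
m(v)=\int_0^\infty\vartheta(s)k_T(s)e^{\mu^2s/2}(2s)^{-\ii v}\,\frac{ds}s,\notag\\
H_\mu(t)=\frac1{2\sqrt\pi\cosh(\mu t)}\int_{-V}^V\frac{m(v)|t|^{2\ii v}}{\Gamma(\frac12+\ii v)}\,dv,
\qquad\tilde p_n=\frac1n\sum_{k=1}^nH_\mu(X_k).\label{explicit}
\end{gather}

\subsection{Convergence and optimality of the estimators}

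\begin{thm}\label{main}
Assume \eqref{levy}, and suppose that $Z_1$ takes each sign with positive probability. For every $\eta\in(0,1)$ and all large $n$,
\begin{equation}\label{sandwich}
\tfrac12L\,T((1+\eta)\tau_n)^{-\beta}\le\mathcal R_n(\Sigma)\le(1+\eta)\KK L\,T((1-\eta)\tau_n)^{-\beta}.
\end{equation}
The estimator \eqref{est} achieves the upper bound whenever $\mathcal B(K)<(1+\eta)\KK$. If $\ell$ is regular, then
\[
\mathcal R_n(\Sigma)\sim\KK L\;T\Bigl(\frac{\ln n}{2x}\Bigr)^{-\beta}.
\]
Without the sign condition, \eqref{sandwich} holds with $2\tau_n$ in place of $\tau_n$ on the left.
\end{thm}

For a monotone process with a regular curve, the theorem thus gives the order of the risk but not its constant.

We now return to the setting of \cite{BMS}. Let $\Sigma_{A,b}$ be the set of $p\in\Sigma$ for which \eqref{mom} holds.

\begin{thm}\label{normal}
Consider the normal variance-mean mixture with any $\mu\in\R$ and $\sigma>0$, and put $\rho_n=\KK L(\pi x/\ln n)^\beta$.
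\begin{itemize}
\item[(i)] We have $\mathcal R_n(\Sigma)\sim\rho_n$. Uniformly over $\Sigma$, the estimator \eqref{explicit} satisfies
\[
\operatorname{RMSE}(\tilde p_n)\le\frac{\mathcal B(K)+o(1)}{(1-\eta)^{2\beta}\KK}\,\rho_n .
\]
\item[(ii)] If $b>1$ and $A$ is sufficiently large, then $\mathcal R_n(\Sigma_{A,b})\sim\rho_n$.
\item[(iii)] For $b=1$, we have $\lim_{A\to\infty}\liminf_{n\to\infty}\mathcal R_n(\Sigma_{A,1})/\rho_n=1$.
\end{itemize}
\end{thm}

\begin{rem}\label{plug}
If $\hat K=1$ near the origin, $\tilde p_n$ has the optimal order for all $\beta$ and $L$ at once. If $\mu\ne0$ is unknown, it may be replaced in \eqref{explicit} by any bounded estimator with RMSE $O(n^{-1/2})$; see \cite[Section 2]{BP} for a construction. This adds only $O(n^{-\eta/2})$ to the RMSE of $\tilde p_n$.
\end{rem}

\subsection{Examples}

If $Z$ has a Gaussian component, then $\psi(u)\sim\sigma^2u^2/2$, and Lemma \ref{kappa}(ii) applies with $\theta=0$. Hence $\mathcal R_n(\Sigma)\sim\rho_n$, whatever the jumps. The same holds for every symmetric process satisfying \eqref{levy}.

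Stable variance-mean mixtures have $\psi(u)=|u|^\alpha-\ii\mu u$ with $0<\alpha\le2$. Lemma \ref{kappa} and Theorem \ref{main} give $\mathcal R_n(\Sigma)\sim\KK Lh_n^\beta$, where
\[
h_n=\begin{cases}
\pi x/\ln n,&\alpha>1\text{ or }\mu=0,\\
(\pi-2\arctan|\mu|)\,x/\ln n,&\alpha=1,\\
|\mu|^{-1}(2x/\ln n)^{1/\alpha},&\alpha<1,\ \mu\ne0 .
\end{cases}
\]
So a drift has no first-order effect for $\alpha>1$, lowers the constant for $\alpha=1$, and improves the rate for $\alpha<1$. The last case violates the sector condition of \cite{BS}.

\section{Proofs}\label{sec:proofs}

Positive constants $c,C$ may depend on all fixed parameters, but not on $\tau$, $T$, $n$ or $p\in\Sigma$.

\subsection{Proof of Lemma \ref{dual}}

Let $B_*=\inf_K\mathcal B(K)$. Every $\varphi$ in \eqref{favard} satisfies $\int K\varphi=0$ for all kernels, so $\KK\le B_*$.

For the converse, let $\mathcal G$ be the set of real $g$ with $[g]_\beta\le1$ and $g(0)=\dots=g^{(r)}(0)=0$. This set is convex and compact under locally uniform convergence. Its members satisfy $|g(t)|\le|t|^\beta$, and $\mathcal B(K)=\max_{g\in\mathcal G}\int Kg$. The pairing is affine in each variable and continuous in $g$. By the minimax theorem \cite{Fan}, some $g\in\mathcal G$ therefore has $\inf_K\int Kg=B_*$.

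The kernels form an affine space, on which an affine function that is bounded below is constant. So $\int Kg=B_*$ for all kernels. Let $\mathcal V$ be the space of real Schwartz functions with spectrum in $(-1,1)$. The functional $h\mapsto\int hg$ on $\mathcal V$ vanishes whenever the moments of $h$ of orders $0,\dots,r$ vanish. Hence it equals $h\mapsto\int hP$ for a polynomial $P$ of degree at most $r$.

The function $\varphi=P-g$ annihilates $\mathcal V$ and satisfies $[\varphi]_\beta\le1$ and $\varphi(0)=P(0)=B_*$. It is bounded, because
\[
|\varphi(t)|=\Bigl|\varphi(t)-\int K(s)\varphi(t+s)\,ds\Bigr|\le\mathcal B(K).
\]
Thus $\KK=B_*$.

For the second claim, fix an even Schwartz function $\chi$ with $0\le\chi\le1=\chi(0)$ and $\supp\hat\chi\subset(-1,1)$. Convolve $\varphi$ with the probability density proportional to $\chi(\cdot/\epsilon)$. This does not increase the seminorm, changes $\varphi(0)$ by $o(1)$, and makes the spectrum compact and all derivatives bounded. Passing to $(1+\epsilon)^{-\beta}\varphi((1+\epsilon)\,\cdot)$ then moves the spectrum into $\{|v|>1\}$. Finally, if $\varphi$ and all its derivatives are bounded, Leibniz' rule gives
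\begin{equation}\label{product}
[\varphi\,\chi(\epsilon'\cdot)]_\beta\le[\varphi]_\beta+O\bigl((\epsilon')^{\beta-r}\bigr),\qquad\epsilon'\to0 .
\end{equation}
For small $\epsilon'$, the Fourier transform of this product lies in $C_c^\infty(\{|v|>1\})$. Dividing by its seminorm completes the proof. \qed

\subsection{Proof of Lemma \ref{kappa}}

We first record three properties of $\omega$, which are also used later.

Let $\zeta\in\ell^*\cap\HH$ and $|z-\zeta|\le2\delta\Re\zeta$. With probability tending to one as $\delta\to0$, Brownian motion from $z$ separates $\zeta$ from infinity before leaving the disc of radius $\Re\zeta$ about $\zeta$. By scaling, this is uniform in $\zeta$. Such a path meets $\ell^*$. So for each $\eta>0$ there is $\delta\in(0,1/4)$ with
\begin{equation}\label{near}
\omega(z)\ge1-\eta\quad\text{whenever }|z-\zeta|\le2\delta\Re\zeta,\ \zeta\in\ell^*\cap\HH .
\end{equation}

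In particular, $\omega$ is continuous, superharmonic and positive on $\HH$. The minimum principle, applied with the Green function of $\HH$, gives
\begin{equation}\label{green}
\omega(z)\ge c\min\Bigl\{1,\ln\Bigl|\frac{z+1}{z-1}\Bigr|\Bigr\}\ge\frac{cy}{|z+1|^2}.
\end{equation}

For large $v$, \eqref{curve} shows that the right half-disc of radius $\varrho=v^a/2$ about $\ii v$ misses $\ell^*$. There $\omega$ is harmonic and vanishes on the diameter. By reflection,
\[
\omega(\ii v-\ii te^{\ii\phi})=\sum_{k\ge1}b_k(t/\varrho)^k\sin k\phi,\qquad0<\phi<\pi,\quad 0<t<\varrho .
\]
Since $0<\omega\le1$ and $|\sin k\phi|\le k\sin\phi$, we have $0<b_1\le4/\pi$ and $|b_k|\le kb_1$. Thus $\kappa$ is continuous, $\kappa(v)=b_1/\varrho\le Cv^{-a}$, and
\begin{equation}\label{linear}
\omega(z)=\kappa(v)\,\Re z\,\bigl(1+O(|z-\ii v|v^{-a})\bigr)\qquad(z\in\HH,\ |z-\ii v|\le v^a/4).
\end{equation}
Negative $v$ are covered by the symmetry $\omega(\bar z)=\omega(z)$.

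(i) It remains to bound $\kappa$ from below. For large $v$, an arc of $\ell$ joins the two semicircles of the half-annulus $\{z\in\HH:v/2<|z|<2v\}$. A path in this domain from a point close to $\ii v$ to the segment $[-2\ii v,-\ii v/2]$ must cross the arc. So for small $y$, $\omega(y+\ii v)$ is at least the harmonic measure of this segment in the half-annulus. By Hopf's lemma and scaling, the latter is at least $cy/v$.

(ii) Consider $\omega_v(z)=\omega(vz)$ on the sector $D=\{\theta<\arg z<\pi/2\}$. Each compact subset of $D\cup\ii(0,\infty)$ eventually misses $\ell^*/v$. After reflection in the imaginary axis, the functions $\omega_v$ therefore form a normal family of harmonic functions.

Each point of the ray $\arg z=\theta$ is a limit of points of $\ell^*/v$. By \eqref{near}, every subsequential limit of $\omega_v$ has boundary value $1$ on this ray. It is bounded and vanishes on $\ii(0,\infty)$, so it equals $(\pi/2-\arg z)/(\pi/2-\theta)$. Convergence of the normal derivatives at $\ii$ gives the claim.

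(iii) Apply the same argument to $\omega(\ii v+\lambda v^\alpha z)$ on the strip $0<\Re z<1$. The limit is $\Re z$. Differentiating at $0$ gives $\lambda v^\alpha\kappa(v)\to1$. \qed

\subsection{Proof of Proposition \ref{upper}}

Put $R=\ln^2T$ and $\bar\partial=(\partial_y+\ii\partial_v)/2$. We use the following almost analytic extension.

\begin{lem}\label{aa}
Let $S=S_T\in C_c^\infty(\R)$ satisfy $\|S^{(j)}\|_\infty\le C_jT^{-ja/2}$ for all $j\ge0$. Fix $N,\epsilon,d'>0$. For large $T$ there is a smooth function $\widetilde S$, supported in $\{y\le R,\ v\in\supp S\}$, such that $\widetilde S(\ii v)=S(v)$ and
\[
|\widetilde S(z)|\le C,\qquad|\bar\partial\widetilde S(z)|\le CT^{-N}e^{\epsilon y}\qquad(y\ge-d').
\]
\end{lem}

\begin{proof}
Let $\chi_0$ be smooth, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Set
\[
\widetilde S(z)=\chi_0(y/R)\sum_{j=0}^JS^{(j)}(v)\frac{(-\ii y)^j}{j!}.
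\]
For $-d'\le y\le R$ the sum is bounded. Its $\bar\partial$-derivative is $\frac\ii2S^{(J+1)}(v)(-\ii y)^J/J!$, which is $O(T^{-N})$ if $J$ is large. The derivative of the cut-off is supported in $y\ge R/2$, where $T^{-N}e^{\epsilon y}\ge1$ for large $T$.
\end{proof}

The functions $\Re\sum_jw_je^{-z_js}$ with $z_j\in\ell\cap\HH$ and $\sum_j|w_j|\le e^{x'\tau}$ form a convex subset of $C_0[0,\infty)$. Suppose that \eqref{weights} has no solution. The Hahn-Banach theorem then gives a real signed measure $\nu$ on $[0,\infty)$, of total variation one, whose Laplace transform $F$ satisfies
\begin{equation}\label{HB}
\int k_T\,d\nu\ge T^{-\beta-1}+e^{x'\tau}\sup_{\ell\cap\HH}|F| .
\end{equation}
Choose $x<x_1<x_2<x'$. Since $|k_T|\le CT$ and $\nu$ is real, \eqref{HB} and \eqref{Tsize} give $|F|\le e^{-x_2\tau}$ on $\ell^*\cap\HH$ for large $\tau$. Also $|F|\le1$ on $\HH$. The two-constants theorem, that is, the maximum principle for $\ln|F|+x_2\tau\omega$ on $\HH\setminus\ell^*$, yields
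\[
|F(z)|\le e^{-x_2\tau\omega(z)}.
\]

For large $\tau$ we have $x_2\tau\omega(z)\ge x_1y$ on the rectangle $0<y\le R$, $|v|\le T$. Indeed, for $|v|\ge R^{2/a}$ this follows from \eqref{linear} and $\tau\kappa(|v|)\ge1$. For $|v|<R^{2/a}$ it follows from \eqref{green}, because $\tau R^{-4/a}\to\infty$.

Apply Lemma \ref{aa} to $S(v)=\hat K(v/T)$ with $\epsilon=x_1-x$ and $N=\beta+3$. Fourier inversion and Stokes' formula give
\[
\int k_T\,d\nu=\frac1{2\pi}\int S(v)e^{\ii vx}F(\ii v)\,dv
=-\frac1\pi\iint_\HH e^{xz}F(z)\,\bar\partial\widetilde S(z)\,dy\,dv=O(RT^{-\beta-2}).
\]
This contradicts \eqref{HB}, so \eqref{weights} is solvable.

Now let $p\in\Sigma$. Extend $p|_I$ to a function $\bar p$ on $\R$ by continuing $p^{(r)}$ as a constant on each side of $I$. Then $[\bar p]_\beta\le L$. Since $\int_I|p|\le1$, the Taylor polynomial of $p$ at $x$ is bounded in $L^1(I)$. Its coefficients are therefore bounded, and $|\bar p(s)|\le C(1+|s|)^\beta$. As $K$ decays rapidly, $\int_0^\infty k_Tp-\int_\R k_T\bar p=O(T^{-\beta-1})$. Applying the definition of $\mathcal B(K)$ to $t\mapsto\bar p(x-t/T)$, we obtain
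\begin{equation}\label{bias}
\sup_{p\in\Sigma}\Bigl|\int_0^\infty k_Tp-p(x)\Bigr|\le\mathcal B(K)LT^{-\beta}+O(T^{-\beta-1}),\qquad T\to\infty .
\end{equation}
By \eqref{weights}, $p_\tau(x)$ differs from $\int_0^\infty k_Tp$ by at most $T^{-\beta-1}$. \qed

\subsection{Proof of Proposition \ref{lower}}

We use H\"ormander's theorem \cite[Theorem 4.4.2]{H90} in the following form. Let $\phi$ be subharmonic on an open set $\Omega\subset\mathbb C$, and let $g$ be smooth with $\int_\Omega|g|^2e^{-\phi}<\infty$. Then $\bar\partial\Theta=g$ has a smooth solution with
\begin{equation}\label{horm}
\int_\Omega|\Theta|^2e^{-\phi}(1+|z|^2)^{-2}\le\int_\Omega|g|^2e^{-\phi}.
\end{equation}
Choose $x'<x_1<x_2<x$, and take $\delta$ from \eqref{near} with $1-\eta=x'/x_1$. We may assume that $M$ is an integer with $M\ge r+1$. Put $d'=d+3$ and $\Omega=\{y>-d'\}$.

\emph{Step 1: the profile.} If $\gamma<1/[\cos]_\beta$, choose $\gamma'$ strictly between these numbers. With $\chi$ as in \eqref{product}, set
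\[
B=T^{a/2},\qquad\varphi_T(t)=\gamma'\chi(Bt/T)\cos t .
\]
Otherwise $\ell$ is regular. In this second case set $B=T$, and let $\varphi_T=\varphi$ be a fixed function from Lemma \ref{dual} with $\hat\varphi\in C_c^\infty(\{|v|>1\})$, $[\varphi]_\beta<1$ and $\varphi(0)>\gamma$. In both cases $\limsup[\varphi_T]_\beta<1$, and $\varphi_T(0)$ is a constant larger than $\gamma$.

Let $S$ be the Fourier transform of $B\varphi_T(T\,\cdot)$. In the two cases, respectively,
\[
S(v)=\frac{\gamma'}2\Bigl[\hat\chi\Bigl(\frac{v-T}B\Bigr)+\hat\chi\Bigl(\frac{v+T}B\Bigr)\Bigr],\qquad S(v)=\hat\varphi(v/T).
\]
Its support has measure $O(B)$ and lies in $\{T/2\le|v|\le CT\}$. Take $\widetilde S$ from Lemma \ref{aa} with $\epsilon=x-x_2$ and $N=M+6$. By \eqref{curve}, points of $U_{d+1}$ with $y\le R$ have modulus $O(R^{1/a})$. Hence $\supp\widetilde S$ misses $U_{d+1}$ for large $T$.

\emph{Step 2: the weight.} The function
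\[
h(z)=\frac2\pi\int_{-\varrho}^{\varrho}\frac{y\,dt}{y^2+(v-t)^2}
\]
is positive and harmonic on $\HH$, and is at least $1$ where $|z|\le\varrho$. So
\[
W(z)=\omega(z+d')+h(z+d')
\]
is positive and superharmonic on $\Omega$.

Let $z\in U_{d+1}$. Then $|z+d'-\zeta|\le2d'+\delta\Re\zeta$ for some $\zeta\in\ell^*$. If $\delta\Re\zeta\ge2d'$, then \eqref{near} applies to $z+d'$. The remaining $\zeta$ form a bounded set, so for them $|z+d'|\le\varrho$ once the constant $\varrho$ is large enough. With this choice,
\begin{equation}\label{W1}
x_1W\ge x'\quad\text{on }U_{d+1}.
\end{equation}

On $\Omega\cap\supp\widetilde S$ we have $\omega(z+d')\le(1+o(1))\kappa(T)(y+d')$. In the first case of Step 1, this is \eqref{linear} centred at $\pm\ii T$. In the second case, use \eqref{linear} centred at $\ii v$; regular variation with negative index gives $\kappa(|v|)\le(1+o(1))\kappa(T)$ uniformly for $T\le|v|\le CT$. On the same set, $h(z+d')\le C(y+d')/T^2$. By \eqref{Tsize}, for large $\tau$,
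\begin{equation}\label{W2}
x_1\tau W(z)\le x_2(y+d')\quad\text{on }\Omega\cap\supp\widetilde S .
\end{equation}

\emph{Step 3: the holomorphic correction.} On $\Omega$ put
\[
Q(z)=z(z+d'+1)^{-M-5},\qquad g(z)=e^{-xz}\,\bar\partial\widetilde S(z)/Q(z).
\]
The function $g$ is smooth, since $\widetilde S$ vanishes near $0$. Its support has area $O(TR)$, and $1/|Q|\le CT^{M+4}$ there. Lemma \ref{aa} and \eqref{W2} give $|g|e^{x_1\tau W}\le CT^{-2}$. Let $\Theta$ be the solution in \eqref{horm} for $\phi=-2x_1\tau W$. The right side of \eqref{horm} is $O(T^{-2})$.

For the unit disc $D$ about $z$, the Cauchy-Pompeiu formula gives
\[
|\Theta(z)|\le C\bigl(\|\Theta\|_{L^2(D)}+\sup\nolimits_D|g|\bigr).
\]
If $y\ge-d-1$, then $D\subset\Omega$ and $W\ge0$ on $D$. If $z\in U_d$, then $D\subset U_{d+1}$, so that $g=0$ and \eqref{W1} hold on $D$. Therefore
\begin{equation}\label{corr}
|Q(z)\Theta(z)|\le\frac CT(1+|z|)^{-M-2}\times
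\begin{cases}1,&y\ge-d-1,\\ e^{-x'\tau},&z\in U_d .\end{cases}
\end{equation}
The function $F=e^{-xz}\widetilde S-Q\Theta$ is holomorphic on $\Omega$. It vanishes at $0$ and equals $-Q\Theta$ on $U_d$.

\emph{Step 4: inversion.} Define
\[
f_1(s)=\frac1{2\pi}\int F(\ii v)e^{\ii vs}\,dv .
\]
By \eqref{corr} we may shift the line of integration. Moving it to the right shows that $f_1(s)=0$ for $s<0$. Moving it to $y=-d-1$ gives $|f_1(s)|\le CBe^{-(d+1)s}$. By Fourier inversion and analytic continuation, $\Lap[f_1]=F$ for $y>-d-1$.

The term $e^{-xz}\widetilde S$ contributes exactly $B\varphi_T(T(s-x))$ to $f_1$. By \eqref{corr}, the remainder and its first $M$ derivatives are uniformly $O(1/T)$. Set
\[
f=\frac{\Re f_1}{BT^\beta},\qquad\text{so that}\qquad\Lap[f](z)=\frac{F(z)+\overline{F(\bar z)}}{2BT^\beta}.
\]
Then $\int f=0$, $[f]_\beta\le[\varphi_T]_\beta+o(1)$ and $f(x)=(\varphi_T(0)+o(1))T^{-\beta}$. Since $U_d$ is symmetric under conjugation, \eqref{corr} gives the required bound on $\Lap[f]$. \qed

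\subsection{Proof of Theorem \ref{det}}

For the upper bound, take $\tau=(1-\eta)\tau_\epsilon$, $x'=(1+\eta)x$ and a kernel with $\mathcal B(K)<(1+\eta)\KK$. The functional $\Psi(G)=\Re\sum_jw_jG(z_j)$ differs from $p_\tau(x)$ by at most $\epsilon e^{x'\tau}=\epsilon^{\eta^2}$. This is $o(T^{-\beta})$ by \eqref{Tsize}, so Proposition \ref{upper} gives the bound.

For the lower bound, fix a density $p_0$ that is constant on $I$ and satisfies $p_0(s)\ge ce^{-s}$. Take $f$ from Proposition \ref{lower} with $\tau=(1+\eta)\tau_\epsilon$ and $x'=x/(1+\eta/2)$. For small $\epsilon$, both
\begin{equation}\label{pm}
p_\pm=p_0\pm Lf
\end{equation}
belong to $\Sigma$, and their transforms are within $\epsilon$ of $\Lap[p_0]$ on $\ell$. Hence $\mathcal E(\epsilon)\ge\gamma LT(\tau)^{-\beta}$.

We can always take $\gamma>1/2$. For a regular curve, let $\gamma\uparrow\KK$ and $\eta\downarrow0$, and use the regular variation of $T(\cdot)$. \qed

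\subsection{Proof of Theorem \ref{main}}

The estimator \eqref{est} has mean $p_\tau(x)$ and variance at most $n^{-1}(\sum_j|w_j|)^2\le n^{-\eta^2}$. Proposition \ref{upper} gives the upper bound.

For the lower bound we use \eqref{pm}, again with $x'=x/(1+\eta/2)$. This fixes $\delta$; the parameters $d$, $M$ and $\tau$ are chosen below. If $\mathbb P_\pm$ are the laws of the sample under $p_\pm$, every estimator satisfies
\begin{equation}\label{lecam}
\max_\pm\E_{p_\pm}|\hat p-p_\pm(x)|^2\ge L^2f(x)^2\bigl(1-\operatorname{TV}(\mathbb P_+,\mathbb P_-)\bigr).
\end{equation}
It suffices to make the total variation distance tend to zero.

\emph{Step 1: separating the large jumps.} Let $\Pi$ be the L\'evy measure of $Z$. Remove the jumps of modulus larger than a constant $D$, and call the remaining process $Y$. The removed jumps are counted by an independent Poisson process $P$ of some rate $\lambda\ge0$. Since $\lambda\to0$ as $D\to\infty$, we can choose $D$ so that $Y_1$ takes both signs if $Z_1$ does.

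The exponent $\psi_0$ of $Y$ is entire. On $\R$ we have $|\psi_0-\psi|\le2\lambda$ and $\Re\psi_0\le\Re\psi$. By \eqref{levy}, $Y_s$ has a density $g_s(t)$ that is jointly continuous for $s>0$.

We can generate $Z_\xi$ from $(Y_\xi,P_\xi)$ by adding $P_\xi$ independent large jumps to $Y_\xi$. So it is enough to compare the laws of this pair. Its density on $\R\times\mathbb N_0$ is
\[
q[p](t,k)=\int_0^\infty g_s(t)\,e^{-\lambda s}\frac{(\lambda s)^k}{k!}\,p(s)\,ds .
\]
If $\lambda=0$, only $k=0$ occurs, and $k/\lambda$ is read as $0$ below.

\emph{Step 2: an upper bound for $q[f]$.} Fix $\theta>0$ and let $h=\mp\ii\theta$. Let $\sigma^2$ be the Gaussian coefficient of $Z$. For real $u$, the L\'evy-Khintchine formula gives
\[
\psi_0(u+h)-\psi_0(u)-\psi_0(h)=\sigma^2uh-\int_{|t|\le D}(e^{\ii ut}-1)(e^{\ii ht}-1)\,\Pi(dt),
\]
and $2\Re\psi_0(u)=\sigma^2u^2+\int_{|t|\le D}|e^{\ii ut}-1|^2\,\Pi(dt)$. For real $\phi$, put
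\[
z(u,\phi)=\psi_0(u+h)+\lambda(1-e^{\theta+\ii\phi}).
\]
By the Cauchy-Schwarz inequality,
\begin{equation}\label{strip}
|z(u,\phi)-\psi(u)|\le C_\theta\bigl(1+\sqrt{\Re\psi(u)}\bigr)\le d+\delta\Re\psi(u),
\end{equation}
provided $d=d(\theta,\delta)$ is large. So $z(u,\phi)\in U_d$. Moreover,
\[
\sum_k\int e^{\ii ut+\ii k\phi}\,e^{\pm\theta t+\theta k}\,q[f](t,k)\,dt=\Lap[f](z(u,\phi)).
\]
The left side converges absolutely, since $z(0,0)\ge-d$ and $|f(s)|\le Ce^{-(d+1)s}$.

By \eqref{strip} and \eqref{levy}, $1+|z(u,\phi)|\ge c(1+|u|)^{a_0}$. Taking $M\ge2/a_0$ in Proposition \ref{lower}, we bound the right side by $Ce^{-x'\tau}(1+|u|)^{-2}$. Fourier inversion on $\R\times\mathbb Z$, for both signs, now yields
\begin{equation}\label{qf}
|q[f](t,k)|\le Ce^{-x'\tau}e^{-\theta(|t|+k)}\quad\text{almost everywhere}.
\end{equation}
In particular, $\operatorname{TV}(\mathbb P_+,\mathbb P_-)\le Cne^{-x'\tau}$. This tends to zero for $\tau=2(1+\eta)\tau_n$, which proves the last assertion of the theorem.

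\emph{Step 3: a lower bound for $q[p_0]$.} Suppose now that $Y_1$ takes both signs. Then $w\mapsto\E e^{wY_1}$ has a minimum on $\R$. After exponential tilting at the minimiser, $Y_1$ has mean zero and finite positive variance. Its tilted characteristic function is integrable, by \eqref{levy} and the estimate in \eqref{strip}. The local limit theorem \cite[XV.5, Theorem 2]{Fel} says that the densities of the normalised sums then converge uniformly to the normal density. So $g_{s_1}>0$ on $[-2,2]$ for some integer $s_1\ge1$. By continuity, there are $c_1,\epsilon_1\in(0,1)$ with
\[
g_s(t)\ge c_1\qquad(|t|\le2,\ s_1\le s\le s_1+\epsilon_1).
\]

Given $(t,k)$, let $j=\lceil1+|t|+k/\lambda\rceil$ and $s\in[js_1,js_1+\epsilon_1]$. Write $g_s$ as the $j$-fold convolution of $g_{s/j}$, and restrict the $l$th intermediate point to within $1/2$ of $lt/j$. All increments then lie in $[-2,2]$, so $g_s(t)\ge c_1^j$. Also $(\lambda s)^k/k!\ge1$, since $\lambda s\ge k$. Integrating over these $s$ gives
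\begin{equation}\label{q0}
q[p_0](t,k)\ge ce^{-\theta_1(|t|+k)},
\end{equation}
where $\theta_1>0$ depends only on $Z$, $D$ and $p_0$.

\emph{Step 4: conclusion.} Apply Step 2 with $\theta=\theta_1$ and $\tau=(1+\eta)\tau_n$. By \eqref{qf} and \eqref{q0},
\[
\chi^2\bigl(q[p_\pm]\,\|\,q[p_0]\bigr)=L^2\sum_k\int\frac{q[f]^2}{q[p_0]}\,dt\le Ce^{-2x'\tau}=o(1/n).
\]
The divergence between the $n$-fold products is $(1+\chi^2)^n-1\to0$. Hence $\operatorname{TV}(\mathbb P_+,\mathbb P_-)\to0$, and \eqref{lecam} gives
\[
\mathcal R_n(\Sigma)\ge(\gamma-o(1))L\,T((1+\eta)\tau_n)^{-\beta}.
\]
Taking $\gamma>1/2$ proves \eqref{sandwich}. For a regular curve, let $\gamma\uparrow\KK$ and $\eta\downarrow0$. \qed

\subsection{Proof of Theorem \ref{normal} and Remark \ref{plug}}

We may take $\sigma=1$. The density of an observation is then
\begin{equation}\label{qnormal}
q[p](t)=e^{\mu t}\int_0^\infty(2\pi s)^{-1/2}e^{-t^2/(2s)-\mu^2s/2}\,p(s)\,ds .
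\end{equation}

(i) Lemma \ref{kappa}(ii) gives $T(\tau)\sim2\tau/\pi$, so $\mathcal R_n(\Sigma)\sim\rho_n$ by Theorem \ref{main}.

Next consider \eqref{explicit}. Symmetrising in $t$ replaces $e^{\mu t}$ by $\cosh(\mu t)$, and so
\[
\E\Bigl[\frac{|X_1|^{2\ii v}}{\cosh(\mu X_1)}\,\Big|\,\xi=s\Bigr]=e^{-\mu^2s/2}(2s)^{\ii v}\,\frac{\Gamma(\frac12+\ii v)}{\sqrt\pi}.
\]
It follows that
\begin{equation}\label{cond}
\E[H_\mu(X_1)\mid\xi=s]=\frac{e^{-\mu^2s/2}}{2\pi}\int_{-V}^Vm(v)(2s)^{\ii v}\,dv .
\end{equation}
By Mellin inversion, the right side would equal $\vartheta(s)k_T(s)$ if the integral ran over $\R$.

To bound the omitted part, insert $k_T(s)=(2\pi)^{-1}\int\hat K(u/T)e^{\ii u(x-s)}du$ into the definition of $m$, and substitute $s=e^w$. The inner integral has a fixed smooth, compactly supported amplitude and phase $-(ue^w+vw)$. For $|u|\le T$ and $|v|\ge V$, we have $|u|e^w\le(1-\eta^2)|v|$ on its support. So the first derivative of the phase has modulus at least $\eta^2|v|$, and the higher derivatives are $O(|v|)$. Repeated integration by parts gives $|m(v)|\le C_jT|v|^{-j}$ for $|v|\ge V$ and every $j$.

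Since $K$ decays rapidly and $\vartheta=1$ near $x$, \eqref{cond} equals $k_T(s)+O(T^{-\beta-1})$ uniformly in $s>0$. Thus \eqref{bias} bounds the bias. Moreover $|m|\le C$ and $|\Gamma(\frac12+\ii v)|^2=\pi/\cosh(\pi v)$, so
\[
|H_\mu|\le Ce^{\pi V/2}=Cn^{(1-\eta)/2}.
\]
The variance is therefore $O(n^{-\eta})$, which proves (i).

For Remark \ref{plug}, note that $m(v)$ is locally Lipschitz in $\mu$, uniformly in $v$ and $n$. For $\mu\ne0$, we also have $\sup_t|1/\cosh(\mu't)-1/\cosh(\mu t)|\le C|\mu'-\mu|/|\mu|$. Hence $\sup_t|H_{\mu'}(t)-H_\mu(t)|\le Cn^{(1-\eta)/2}|\mu'-\mu|$ for bounded $\mu'$, and the claim follows.

(ii), (iii) The upper bounds follow from (i). For the lower bounds we construct compactly supported perturbations. Fix $\gamma<\KK$ and $\eta\in(0,1/4)$. Take a real $\varphi$ with $\hat\varphi\in C_c^\infty(\{|v|>1\})$, $[\varphi]_\beta<1$ and $\varphi(0)>\gamma$. Choose $\varrho$ with $\eta\varrho^2\ge\pi/2$ and $I\subset(xe^{-\varrho},xe^\varrho)$, and put $s_*=xe^\varrho$. Set
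\[
\lambda=\frac{(1+\eta)\ln n}{(2-\eta)(\pi/2-3\eta)},\qquad T=\frac\lambda x,\qquad\epsilon=e^{-\lambda(\pi/2-3\eta)},
\]
so that $\epsilon^{2-\eta}=n^{-1-\eta}$. Define $f_1$ on $(0,\infty)$ by
\[
f_1(xe^w)=T^{-\beta}\varphi(\lambda w)e^{-\eta\lambda w^2}\,\mathbf 1_{\{|w|\le\varrho\}}.
\]

For $t\in T(I-x)$ we have $T^\beta f_1(x+t/T)=\varphi_\lambda(l_\lambda(t))$, where $\varphi_\lambda(t)=\varphi(t)e^{-\eta t^2/\lambda}$ and $l_\lambda(t)=\lambda\ln(1+t/\lambda)$. Here $\varphi_\lambda\to\varphi$ in the Schwartz space, and $l_\lambda(t)\to t$ locally uniformly with all derivatives. On $T(I-x)$, the derivatives of $l_\lambda$ are bounded and $|l_\lambda(t)|\ge c|t|$. So $\varphi_\lambda\circ l_\lambda-\varphi$ and its first $r+1$ derivatives tend to zero uniformly there. For large $n$, this gives $[f_1]_{\beta,I}\le1$ and $f_1(x)=\varphi(0)T^{-\beta}$.

Let $G$ be entire with $|G|\le1$ on the rectangle $|\Re w|\le\varrho$, $|\Im w|\le\pi/2$. For $|v|\ge1$,
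\begin{equation}\label{rect}
\Bigl|\int_{-\varrho}^\varrho e^{\ii v\lambda w-\eta\lambda w^2}G(w)\,dw\Bigr|\le Ce^{-\lambda\pi/2+\eta\lambda\pi^2/4}\le C\epsilon .
\end{equation}
To see this, move the path to $\Im w=(\pi/2)\operatorname{sign}v$, and use $\eta\varrho^2\ge\pi/2$ on the vertical sides.

On the rectangle, $s=xe^w$ has $\Re s\ge0$, so $|e^{-t^2/(2s)-\mu^2s/2}|\le1$ for all real $t$. Writing $\varphi$ as a Fourier integral, we deduce from \eqref{qnormal} and \eqref{rect} that
\[
\Bigl|\int f_1\Bigr|\le C\epsilon,\qquad|q[f_1](t)|\le C\epsilon e^{\mu t}.
\]
The support of $f_1$ also gives $|q[f_1](t)|\le Ce^{\mu t-t^2/(2s_*)}$. Combining the two bounds,
\[
q[f_1](t)^2\le C\epsilon^{2-\eta}e^{2\mu t-\eta t^2/(2s_*)}.
\]

Let $p_0$ be a density that is constant on $I$ and bounded away from zero on $(0,3s_*/\eta)$. Integrating over $2s_*/\eta<s<3s_*/\eta$ in \eqref{qnormal} gives $q[p_0](t)\ge ce^{\mu t-\eta t^2/(4s_*)}$. For $f=f_1-(\int f_1)p_0$ we therefore have
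\[
\int\frac{q[f]^2}{q[p_0]}\le C\epsilon^{2-\eta}=o(1/n).
\]
For large $n$, the functions $p_\pm=p_0\pm Lf$ lie in $\Sigma$ and are at most $2p_0$. By \eqref{lecam}, any class containing them has minimax RMSE at least $\gamma L(x/\lambda)^\beta$ for large $n$. The ratio of this bound to $\rho_n$ tends to $1$ as $\gamma\uparrow\KK$ and $\eta\downarrow0$.

It remains to check \eqref{mom}. We use
\[
\E|X_1|^{2k}\le C^k\bigl(\E\xi^{2k}+k^k\E\xi^k\bigr).
\]
For (ii), take $p_0(s)$ proportional to $\exp(-(s-\max I)_+^{\nu})$ with $\nu=\max\{2,1/(b-1)\}$. Its $j$th moment is at most $C^jj^{j/\nu}$. So $p_\pm\in\Sigma_{A,b}$ for a constant $A$ that does not depend on $\gamma$ or $\eta$. For (iii), take $p_0$ uniform on $(0,3s_*/\eta)$. Then $p_\pm\in\Sigma_{A,1}$ for all $A\ge A(\eta)$. \qed

\end{document}
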